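# Near-Optimal Trajectory Complexity of Stationary Points in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods such as SHARP find an $\epsilon$-stationary point of the expected return with $O(\epsilon^{-3})$ trajectories. The evidence that this rate is optimal comes from oracle models that hide states and actions. We improve the guarantee and prove lower bounds in the MDP model itself. Let $R_0$ bound the rewards, let $G$ and $L$ bound the gradient and Hessian of the log-policy, let $h$ be the effective horizon, and put $X=R_0Gh^{3/2}/\epsilon$. We show that $O\big((1+L/(G^2\sqrt h))X^3\big)$ trajectories suffice in any dimension. With $d$ parameters, $\tilde O(dX^3)$ suffice, so $L$ enters only logarithmically. For $d\le3$, the complexity drops to $\tilde\Theta(X^2)$. Conversely, once $d\ge\log X$, every algorithm needs $\tilde\Omega(X^3)$ trajectories, even if it knows the policy class, observes everything and chooses its actions freely.

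## 1 Introduction

Policy gradient methods maximize the expected return $J(\theta)$ of a parameterized policy from sampled trajectories. Since $J$ is non-convex, they are usually compared by the number of trajectories needed to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP). Variance reduction lowers this number from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$. The SHARP algorithm of Salehkaleybar et al. (2022) attains the latter rate with two trajectories per iteration. It assumes only bounded rewards and bounded first and second derivatives of the log-policy.

This rate is widely regarded as optimal because of lower bounds for stochastic gradient oracles (Arjevani et al., 2023). However, a trajectory contains more information than a stochastic gradient: after reweighting, it estimates $J$ on a whole neighborhood. The closest lower bound, due to Paczolay et al. (2026), hides states and actions and lets rewards depend on $\theta$. Its authors note that it does not apply directly to the classical MDP model.

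We study how much this extra information is worth. Our contributions are as follows.

- **A sharper dimension-free bound.** A variant of SHARP needs $O(R_0^3(G^3h^{9/2}+GLh^4)\epsilon^{-3})$ trajectories. The original theorem gives $O(R_0^3(G^3h^6+L^{3/2}h^{9/2})\epsilon^{-3})$. Our proof needs only second-moment assumptions.
- **Logarithmic dependence on $L$.** Under the assumptions of SHARP, reusing trajectories gives $\tilde O(dX^3)$. Earlier bounds under these assumptions are polynomial in $L$.
- **A better exponent in low dimension.** Under the same assumptions, $\tilde O(X^2)$ trajectories suffice for $d\le3$, and this is optimal up to logarithms.
- **A lower bound for MDPs.** Every algorithm needs $\tilde\Omega(X^{3-60/d})$ trajectories. To our knowledge, this is the first bound beyond $\epsilon^{-2}$ for this problem with observed states and actions. It shows that the dimension-free term $R_0^3G^3h^{9/2}\epsilon^{-3}$ is optimal in all four parameters, up to logarithms.

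Section 2 fixes the model. Section 3 presents the algorithms and the results, Section 4 compares them with earlier work, and Section 5 lists what remains open. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations and problem definition

Consider an MDP with horizon $H$ and discount factor $\gamma\in(0,1)$. A trajectory is $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$, and $r_j=r(s_j,a_j)$. For $\theta\in\mathbb R^d$, let
$$J(\theta)=\mathbb E_{\tau\sim\pi_\theta}\Big[\sum_{j<H}\gamma^jr_j\Big],\qquad h=\min\Big\{H,\frac1{1-\gamma}\Big\}.$$
A random point $\hat\theta$ is an $\epsilon$-FOSP if $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$. Policy densities are positive and twice continuously differentiable in $\theta$, and both derivatives may be taken under the integral sign. The last condition is automatic under Assumption 2 below.

An *algorithm* knows the policy class, the rewards and the initial distribution, but not the transition kernel. It chooses each action by any randomized rule based on all past observations. Its cost is the number of trajectories. All hidden constants are universal, and tildes hide logarithmic factors.

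### 2.2 Variance reduced methods for gradient estimation

Define
$$S_j(\theta)=\sum_{i\le j}\nabla\log\pi_\theta(a_i|s_i),\qquad A_j(\theta)=S_jS_j^\top+\sum_{i\le j}\nabla^2\log\pi_\theta(a_i|s_i).$$
If $p_j$ is the density of the trajectory up to $a_j$, then $S_j=\nabla p_j/p_j$ and $A_j=\nabla^2p_j/p_j$. Hence
$$g(\tau;\theta)=\sum_{j<H}\gamma^jr_jS_j,\qquad B(\tau;\theta)=\sum_{j<H}\gamma^jr_jA_j$$
are unbiased for $\nabla J(\theta)$ and $\nabla^2J(\theta)$. The first is GPOMDP (Baxter and Bartlett, 2001). The second appears in Liu et al. (2023, Appendix B.2). Unlike the Hessian estimator in SHARP, it never multiplies a reward by the score of a later action.

A trajectory from $\pi_\theta$ is also informative about another parameter $\theta'$. With $\omega_j=\prod_{i\le j}\pi_{\theta'}(a_i|s_i)/\pi_\theta(a_i|s_i)$, the sums
$$\sum_{j<H}\gamma^jr_j\omega_j\qquad\text{and}\qquad\sum_{j<H}\gamma^jr_j\omega_jS_j(\theta')\tag{1}$$
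are unbiased for $J(\theta')$ and $\nabla J(\theta')$. Given a batch of trajectories, $\hat J(\theta')$ and $\hat\nabla J(\theta')$ denote the geometric median-of-means estimates built from (1).

## 3 The Algorithms

Algorithm 1 keeps the recursion of SHARP but changes its Hessian estimator and its schedule. We use the convention $0/0=0$.

> **Algorithm 1 (shifted SHARP).** Input: $\theta_0$, $k\ge1$, $\eta>0$, $T$.
>
> Set $\alpha_t=(1+t/k)^{-2/3}$ and $\eta_t=\eta\alpha_{t+1}$. For $t=0,\dots,T-1$:
> 1. Sample $\tau_t\sim\pi_{\theta_t}$. If $t=0$, set $v_0=g(\tau_0;\theta_0)$ and go to step 4.
> 2. Independently, draw $\theta_t'$ uniformly from the segment $[\theta_{t-1},\theta_t]$ and sample $\tau_t'\sim\pi_{\theta_t'}$.
> 3. Set $v_t=(1-\alpha_t)\big(v_{t-1}+B(\tau_t';\theta_t')(\theta_t-\theta_{t-1})\big)+\alpha_tg(\tau_t;\theta_t)$.
> 4. Set $\theta_{t+1}=\theta_t+\eta_tv_t/\|v_t\|$.
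>
> Return a uniformly chosen point among $\theta_0,\dots,\theta_{T-1}$.

Algorithm 2 reuses one batch until the iterate leaves a ball. Its iterates depend on that batch, so we keep them on a lattice, where a union bound controls all estimates at once.

> **Algorithm 2 (lattice ascent with reuse).** Input: $\epsilon$, step $\eta$, radius $\rho$, batch size.
>
> Start at a point $\theta$ of the lattice $\frac{\eta}{2\sqrt d}\mathbb Z^d$.
> 1. Set $\bar\theta=\theta$ and draw a fresh batch from $\pi_{\bar\theta}$.
> 2. Compute $v=\hat\nabla J(\theta)$ from this batch. If $\|v\|\le7\epsilon/8$, return $\theta$.
> 3. Replace $\theta$ by a lattice point nearest to $\theta+\eta v/\|v\|$.
> 4. If $\|\theta-\bar\theta\|\le\rho$, go to step 2. Otherwise go to step 1.

**Remark 1.** The radius $\rho$ will depend only on $G$ and $h$. A large $L$ forces short steps, but steps within a ball require no new trajectories.

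### 3.1 Convergence Analysis

The first two assumptions are those of Salehkaleybar et al. (2022).

**Assumption 1 (Bounded reward).** $|r(s,a)|\le R_0$ for all $s,a$.

**Assumption 2 (Parameterization regularity).** For all $\theta,s,a$: (a) $\|\nabla\log\pi_\theta(a|s)\|\le G$, and (b) $\|\nabla^2\log\pi_\theta(a|s)\|\le L$.

Algorithm 1 needs only the following weaker condition.

**Assumption 3 (Second moments).** For all $\theta$, $s$ and unit vectors $u$, with $a\sim\pi_\theta(\cdot|s)$,
$$\mathbb E\|\nabla\log\pi_\theta(a|s)\|^2\le G^2,\qquad \mathbb E\Big\|\frac{\nabla^2\pi_\theta(a|s)\,u}{\pi_\theta(a|s)}\Big\|^2\le M^2.$$

Assumption 2 implies Assumption 3 with $M=G^2+L$, and we use this value whenever Assumption 2 holds. Put
$$\Delta=R_0h,\quad\sigma=R_0Gh^{3/2},\quad\kappa=2+\frac M{G^2\sqrt h},\quad\ell=\frac{\kappa\sigma^2}\Delta,\quad\rho=\frac1{4G\sqrt h}=\frac\Delta{4\sigma}.$$
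Thus $X=\sigma/\epsilon$. We assume $X\ge2$.

**Lemma 1.** Under Assumptions 1 and 3, $\mathbb E\|g(\tau;\theta)\|^2\le\sigma^2$ and $\mathbb E\|B(\tau;\theta)u\|^2\le\ell^2\|u\|^2$ for all $u$. Moreover, $|J|\le\Delta$, $\|\nabla J\|\le\sigma$ and $\|\nabla^2J\|\le\ell$.

**Theorem 1.** Under Assumptions 1 and 3, for all $\eta>0$ and $T\ge k\ge1$, Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|\le\Big(\frac{4\Delta}{\eta k}+3\sigma+4\ell\eta\Big)\Big(\frac kT\Big)^{1/3}.$$

**Corollary 1.** For $k=\kappa$ and $\eta=\sigma/\ell$, the right-hand side equals $11\sigma(\kappa/T)^{1/3}$. An $\epsilon$-FOSP therefore costs $O(\kappa X^3)$ trajectories. Under Assumption 2, this is
$$O\Big(\frac{R_0^3\,(G^3h^{9/2}+GLh^4)}{\epsilon^3}\Big).$$

**Remark 2.** Like SHARP, Algorithm 1 uses no checkpoints or importance weights, and it has rate $T^{-1/3}$ without tuning. For $H\asymp1/(1-\gamma)$, optimizing the main theorem of Salehkaleybar et al. (2022) gives a bound of order $R_0(Gh^2+\sqrt L\,h^{3/2})T^{-1/3}$. Cubing the numerator gives the complexity quoted in Section 1. Their corollary reports $O((1-\gamma)^{-2}\epsilon^{-3})$, which omits this cube and is ruled out by Theorem 3.

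**Theorem 2.** Under Assumptions 1 and 2, a point with $\|\nabla J(\hat\theta)\|\le\epsilon$ can be found with probability at least $1-\delta$ using

- (a) $O\big(X^3(d\log(d\kappa X)+\log(1/\delta))\big)$ trajectories for any $d$, by Algorithm 2;
- (b) $O\big(X^2\log^3(X)\log(\kappa X/\delta)\big)$ trajectories for $d\le3$.

Since $\|\nabla J\|\le\sigma$, taking $\delta=1/X$ gives a $2\epsilon$-FOSP.

**Remark 3.** Part (b) uses a noisy version of the parallel trap of Hollender and Zampetakis (2025), which shrinks a box by examining two cross-sections. For a box of side $b$, a cross-section is covered by about $(b/\rho)^{d-1}$ balls. Values are needed only to accuracy about $\epsilon b$, which costs about $(X\rho/b)^2$ trajectories per ball. For $d\le3$, the product is at most $X^2$.

### 3.2 Lower Bounds

**Theorem 3.** There are universal constants $c,X_0>0$ with the following property. Let $H\ge2$, $\gamma\ge1/2$, $L\ge G^2$ and $X\ge X_0$. Suppose that either

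- (a) $d\ge24$ and $N\le cX^{3-60/d}/\log^{11}X$, or
- (b) $d\ge1$ and $N\le cX^2$.

Then there are a policy class on $\mathbb R^d$ satisfying Assumption 2 and a finite family of MDPs satisfying Assumption 1 such that every algorithm using at most $N$ trajectories has $\mathbb E\|\nabla J(\hat\theta)\|>\epsilon$ on some member of the family. The members differ only in their transition kernels.

**Corollary 2.** Let $H,\gamma,L,X$ be as in Theorem 3. Under Assumptions 1 and 2, the minimax number of trajectories for an $\epsilon$-FOSP is
$$\tilde\Theta\big(R_0^3G^3h^{9/2}\epsilon^{-3}\big)$$
if $d\ge\log X$ and either $L=O(G^2\sqrt h)$ or $d\le\operatorname{polylog}X$. If $d\le3$, it is
$$\tilde\Theta\big(R_0^2G^2h^3\epsilon^{-2}\big).$$

Indeed, $X^{60/d}\le e^{60}$ for $d\ge\log X$, and the upper bounds are Corollary 1 and Theorem 2.

**Remark 4.** The condition $L=O(G^2\sqrt h)$ covers log-linear softmax policies. For them, $-\nabla^2\log\pi_\theta$ is the covariance of the score and has norm at most $G^2$.

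**Remark 5.** The hard policy class is a logistic location family. The proof also applies to Gaussian location families, with Assumption 3 and $M=2G^2$ in place of Assumption 2. For $d\ge\log X$, the environment hides about $X$ keys. Each key unlocks a weak signal about the next, and reading that signal takes about $X^2$ trajectories. Because $J$ is bounded on all of $\mathbb R^d$, the construction must hide minima and saddle points as well as maxima.

## 4 Related Work

Hessian-aided variance reduction for policy gradient is due to Shen et al. (2019). SHARP combines it with the momentum of Cutkosky and Orabona (2019). Paczolay et al. (2026) obtain $O(\epsilon^{-3})$ by defensive importance sampling.

Known bounds give a gradient variance of order $\sigma^2$ and a smoothness constant of order $R_0(G^2+L)h^2$ (Yuan et al., 2022; Cesani et al., 2026). The optimal oracle rate is the product of the gap, the noise level and the mean-square smoothness, divided by $\epsilon^3$. With these constants it yields at best $(1+L/G^2)X^3$. We treat this as the benchmark and do not claim the upper exponent $9/2$ itself as new.

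| Result | Trajectories | Scope |
|---|---|---|
| SHARP, $H\asymp1/(1-\gamma)$ | $O\big((h^{3/2}+(L/G^2)^{3/2})X^3\big)$ | any $d$ |
| Benchmark | $O\big((1+L/G^2)X^3\big)$ | any $d$ |
| Theorem 1 | $O\big((1+L/(G^2\sqrt h))X^3\big)$ | any $d$ |
| Theorem 2(a) | $\tilde O(dX^3)$ | any $d$ |
| Theorems 2(b) and 3(b) | $\tilde\Theta(X^2)$ | $d\le3$ |
| Paczolay et al. (2026) | $\Omega(\epsilon^{-3})$ | states and actions hidden |
| Theorem 3(a) | $\tilde\Omega(X^3)$ | MDP model, $d\ge\log X$ |

*Table 1: Bounds for finding an $\epsilon$-FOSP.*

Faster rates are known under further assumptions. Montenegro et al. (2025) reuse trajectories under a uniform bound on the divergence between any two policies, which we do not assume. Under gradient domination, Fatkhullin et al. (2023) and Cesani et al. (2026) reach global $\epsilon$-optimality with $\tilde O(\epsilon^{-2})$ trajectories, and the latter prove an $\Omega(\epsilon^{-2})$ lower bound for that problem. Evaluating many policies uniformly from one batch goes back to Kearns et al. (1999). Gradient flow trapping was introduced by Bubeck and Mikulincer (2024).

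Our lower bound borrows the hidden path from Vavasis (1993), periodic tiling from Hollender and Zampetakis (2025), and sequential discovery under noise from Arjevani et al. (2023). Ou et al. (2026) and Zhou et al. (2026) prove fixed-dimensional bounds for exact oracles, which do not account for the statistical cost of each step. The new ingredient here is a bounded function in logarithmic dimension that forces this cost at every key and stays hard after smoothing by the policy.

## 5 Conclusion

We improved the guarantee of SHARP in its dependence on $h$ and $L$, and for $d\le3$ in its dependence on $\epsilon$. In the regimes of Corollary 2, the bounds are optimal up to logarithms among all algorithms. We have not determined the exact exponent for fixed $d\ge4$. When $d$ and $\kappa$ are both large, a factor $\tilde O(\min\{d,\kappa\})$ separates our upper and lower bounds.

## A Proof of Theorem 1

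Let $e_t=v_t-\nabla J(\theta_t)$. As in the analysis of SHARP,
$$e_t=(1-\alpha_t)e_{t-1}+\alpha_tU_t+(1-\alpha_t)W_t,$$
where
$$U_t=g(\tau_t;\theta_t)-\nabla J(\theta_t),\qquad W_t=B(\tau_t';\theta_t')(\theta_t-\theta_{t-1})-\nabla J(\theta_t)+\nabla J(\theta_{t-1}).$$
Given the past, $U_t$ and $W_t$ are independent and centered. For $W_t$, centering follows by integrating $\nabla^2J$ along the segment. Put $V=\sigma^2+\ell^2\eta^2$. Since $\|\theta_t-\theta_{t-1}\|\le\eta\alpha_t$, Lemma 1 gives
$$\mathbb E\|e_t\|^2\le(1-\alpha_t)^2\,\mathbb E\|e_{t-1}\|^2+\alpha_t^2V.$$
We have $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le2/(3k)\le1$, so $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. Starting from $\mathbb E\|e_0\|^2\le\sigma^2$, induction yields
$$\mathbb E\|e_t\|^2\le V\alpha_t.\tag{2}$$

Next we use the normalized-step argument of Cutkosky and Mehta (2020). We have
$$\langle\nabla J(\theta_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|\ge\|\nabla J(\theta_t)\|-2\|e_t\|.$$
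Smoothness then implies
$$\|\nabla J(\theta_t)\|\le\frac{J(\theta_{t+1})-J(\theta_t)}{\eta_t}+2\|e_t\|+\frac{\ell\eta_t}2.\tag{3}$$

Since $|J|\le\Delta$ and $\eta_t$ decreases, summation by parts bounds the average of the first term by
$$\frac{2\Delta}{T\eta_{T-1}}\le\frac{2\Delta(2T/k)^{2/3}}{T\eta}\le\frac{4\Delta}{\eta k}\Big(\frac kT\Big)^{1/3}.$$
Also, $\alpha_{t+1}\le\sqrt{\alpha_t}\le(k/(t+1))^{1/3}$, and the last quantity has average at most $\frac32(k/T)^{1/3}$. By (2), the remaining terms of (3) contribute at most $(3\sqrt V+\frac34\ell\eta)(k/T)^{1/3}$. The theorem follows from $\sqrt V\le\sigma+\ell\eta$. ∎

## B Proof of Theorem 2

We use the following lemma, proved in Appendix D.

**Lemma 2.** Let Assumptions 1 and 2(a) hold, and let $\lambda,\delta\in(0,1]$. Fix a finite set $\mathcal N$ of points within distance $\rho$ of $\theta$. With probability at least $1-\delta$, a batch of $O(\lambda^{-2}\log(2|\mathcal N|/\delta))$ trajectories from $\pi_\theta$ gives
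$$|\hat J-J|\le\lambda\Delta\quad\text{and}\quad\|\hat\nabla J-\nabla J\|\le\lambda\sigma\qquad\text{throughout }\mathcal N.$$

### B.1 Part (a)

Take $\eta=\epsilon/(8\ell)$. A ball of radius $\rho$ contains at most
$$(1+4\sqrt d\rho/\eta)^d=(1+8\sqrt d\,\kappa X)^d$$
lattice points. Allow at most $33X$ batches. Apply Lemma 2 to each, conditionally on the past, with $\lambda=1/(8X)$ and failure probability $\delta/(33X)$. This gives the stated cost. With probability at least $1-\delta$, all gradient estimates have error at most $\epsilon/8$. On this event, any returned point has gradient norm at most $\epsilon$.

It remains to show that the algorithm returns within its budget. Rounding moves a point by at most $\eta/4$. Each step $p$ therefore satisfies $\|p\|\le5\eta/4$ and $\langle v,p\rangle\ge\frac34\eta\|v\|$. It increases $J$ by at least
$$\frac{3\eta}4\cdot\frac{7\epsilon}8-\frac{5\eta}4\cdot\frac\epsilon8-\frac\ell2\Big(\frac{5\eta}4\Big)^2=\frac{103}{256}\eta\epsilon\ge\frac\epsilon4\|p\|.$$
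Hence there are finitely many steps, and each exit from a ball gains at least $\epsilon\rho/4$. There are at most $8\Delta/(\epsilon\rho)=32X$ exits, so the budget suffices. ∎

### B.2 Part (b)

We maintain a box $\mathcal B$, a point $x\in\mathcal B$ and a number $\varepsilon$ such that
$$J(y)<J(x)+\varepsilon\|y-x\|\qquad\text{for all }y\in\partial\mathcal B.\tag{4}$$
Under (4), any maximizer of $\Phi(y)=J(y)-\varepsilon\|y-x\|$ on $\mathcal B$ is interior. At that point, $\|\nabla J\|\le\varepsilon$.

Initially, $\varepsilon=\epsilon/4$ and $\mathcal B$ is the cube of side $24\Delta/\epsilon=96X\rho$ centered at $x=0$. Then (4) holds because $|J|\le\Delta$. Each round multiplies a longest side by $2/3$. After $k_*=d\lceil\log_{3/2}(96X)\rceil$ rounds, all sides are at most $\rho$. Put $\mu=\epsilon/(120k_*)$.

**One round.** Let $b>\rho$ be the length of a longest side, and put $e=\mu b$. Let $\Pi$ be the union of the cross-sections at one third and two thirds of this side. Choose a grid in $\Pi$ with covering radius $e/(2\sigma)$ and $\operatorname{poly}(X)$ points. Estimate $J$, and hence $\Phi$, to accuracy $e$ on this grid and at $x$.

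Let $y^*$ maximize $\hat\Phi$ on the grid. Since $\Phi$ is $2\sigma$-Lipschitz, $\max_\Pi\Phi\le\hat\Phi(y^*)+2e$. Set $x'=y^*$ if $\hat\Phi(y^*)\ge\hat\Phi(x)+2e$, and set $x'=x$ otherwise. In both cases,
$$\Phi(x')\ge\Phi(x),\qquad\max_\Pi\Phi<\Phi(x')+5e.$$

Cut the box along the cross-section farther from $x'$, and keep the part containing $x'$. The new side is $2b/3$, and $x'$ is at distance at least $b/6$ from the new face. By the triangle inequality,
$$J(y)-J(x')-\varepsilon\|y-x'\|\le\Phi(y)-\Phi(x').$$
The right-hand side is negative on the old boundary. On the new face, it is less than $5e\le30\mu\|y-x'\|$. Thus (4) holds for the new box with $x'$ and $\varepsilon+30\mu$.

**Output.** At the end, $\varepsilon=\epsilon/2$ and the box lies in a ball of radius $\rho$. Choose a grid in the box with covering radius $\epsilon/(4\ell)$ and $\operatorname{poly}(\kappa X)$ points. Estimate $\nabla J$ on it to accuracy $\epsilon/8$, and return the point with the smallest estimated norm. Its true gradient norm is at most $\epsilon/2+\epsilon/4+2\epsilon/8=\epsilon$.

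**Cost.** In one round, $O((b/\rho)^{d-1})$ balls of radius $\rho$ cover $\Pi\cup\{x\}$. On each we apply Lemma 2 with
$$\lambda=\frac e\Delta=\frac{b}{480k_*X\rho}\le1.$$
There are $\operatorname{poly}(X)$ applications in total, and we divide $\delta$ equally among them. A round costs
$$O\big((b/\rho)^{d-3}k_*^2X^2\log(X/\delta)\big),$$
and the output step costs $O(X^2\log(\kappa X/\delta))$. Since $d\le3$ and $b>\rho$, summing over the $k_*$ rounds proves the claim. ∎

## C Proof of Theorem 3

We construct a bounded Lipschitz function $F$ that is steep except where the last of several hidden keys is used. We then show that this key is hard to find from noisy values, and realize a smoothing of $F$ as the return of an MDP.

### C.1 The hard function

Fix integers $m\ge1$ and $K,P\ge2$. The keys are $u_1,\dots,u_P\in\{12,24,\dots,12K\}^m$. Set
$$Q=12K+3,\qquad D=2mQ,\qquad Z=20(P+1).$$
Let $\phi_j(v)=\min\{1,\max\{0,j+1-v\}\}$. This equals $1$ for $v\le j$ and $0$ for $v\ge j+1$.

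**The corridor.** The variables are a clock $z\in\mathbb R$ and a vector $x\in[-Q,Q]^{2m}$. Split $x$ into an even and an odd block of size $m$, and write $x^t$ for the block with the parity of $t$. Define
$$s(z)=\operatorname{dist}(z,2Z\mathbb Z)\in[0,Z],\qquad c_t(z)=\operatorname{dist}\big(s(z),[20t,20t+20]\big)\quad(0\le t\le P).$$
For every $z$, some $c_t$ vanishes. Moreover,
$$c_t+c_{t'}\ge20\qquad\text{if }|t-t'|\ge2.\tag{5}$$
Define
$$\mathsf d_0=c_0,\qquad\mathsf d_t=\max\{c_t,\|x^t-u_t\|_\infty\}\quad(t\ge1),\qquad\mathsf d=\min_{0\le t\le P}\mathsf d_t.$$
These functions are $1$-Lipschitz for the sup norm.

We use two nonnegative triangle waves,
$$\mathsf A(z)=5D\operatorname{dist}(z,4Z\mathbb Z),\qquad\mathsf B(z)=10D\operatorname{dist}(z-Z,4Z\mathbb Z).$$
The slope of $\mathsf A$ changes only where $s=0$, and that of $\mathsf B$ only where $s=Z$. Put
$$V(z,x)=\phi_5(\mathsf d)\sum_{t=1}^P\phi_5(c_t)\|x^t-u_t\|_1,\qquad f(z,x)=\mathsf B(z)\phi_2(\mathsf d)-V(z,x).$$
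By (5), at most two summands are nonzero, and each is at most $D$. Hence, with derivatives understood almost everywhere,
$$0\le V\le2D,\quad\|\nabla V\|_\infty\le4D,\quad|f|\le20DZ,\quad\|\nabla_xf\|_\infty\le21DZ.\tag{6}$$

**Extension to the whole space.** For $y\in\mathbb R^{4m-1}$, write $y_i=2Qk_i+\xi_i$ with $k_i\in\mathbb Z$ and $\xi_i\in[-Q,Q)$. The vector $(k_i)$ specifies a cell. Let $\varsigma$ be the majority value among the signs $(-1)^{k_i}$. Let $x$ consist of the first $2m$ coordinates $\xi_i$ for which $(-1)^{k_i}=\varsigma$. Define
$$\psi(y_i)=(-1)^{k_i}\min\{3,Q-|\xi_i|\},\qquad\chi(y)=\min\{1,Q-\|\xi\|_\infty\}.$$
For $w=(z,y)\in\mathbb R^{4m}$, let
$$F(w)=\mathsf A(z)+42DZ\sum_i\psi(y_i)+\varsigma\,\chi(y)f(z,x).$$
The function $\psi$ is continuous, and $\chi$ vanishes on cell boundaries. Thus $F$ is Lipschitz. By (6),
$$|\partial_{y_i}(\chi f)|\le41DZ,\qquad\max\{|F|,\|\nabla F\|_\infty\}\le\bar F:=504\,mDZ.\tag{7}$$

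Say that $w$ *hits key $t$* if $\|x^t-u_t\|_\infty<6$. Call $w$ *steep* if some partial derivative of $F$, multiplied by a fixed sign, is at least $1$ almost everywhere on $\mathcal C=w+[-1,1]^{4m}$. This is a coordinatewise form of non-stationarity in the sense of Goldstein (1977).

**Lemma 3.** Every point that does not hit key $P$ is steep.

*Proof.* The conditions defining the four cases are evaluated at $w$.

*Case 1: $|\xi_i|\ge Q-2$ for some $i$.* Within distance $3$ of an odd multiple of $Q$, the function $\psi$ has constant slope $\pm1$. By (7), $\partial_{y_i}F$ has constant sign and magnitude at least $DZ$ on $\mathcal C$.

In the remaining cases $\|\xi\|_\infty<Q-2$. Then $\mathcal C$ lies in one cell, and $\chi=1$ on it.

*Case 2: $\mathsf d\ge4$.* Here $\phi_2(\mathsf d)=0$ on $\mathcal C$. Also $c_0\ge4$, so $\mathsf A'$ is constant on $\mathcal C$. Hence $\partial_zF=\mathsf A'-\varsigma\partial_zV$ has constant sign and magnitude at least $5D-4D\ge1$.

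*Case 3: $\mathsf d<4$, and some $t\ge1$ and $l$ satisfy $c_t\le4$ and $|x^t_l-u_{t,l}|>1$.* On $\mathcal C$, we have $\phi_5(\mathsf d)=\phi_5(c_t)=1$, and $x^t_l-u_{t,l}$ has constant sign. By (5), every other index $t'$ of the same parity has $c_{t'}\ge15$ there, so it does not affect $f$.

Move $x^t_l$ toward $u_{t,l}$. Then $V$ decreases at rate $1$, and $\phi_2(\mathsf d)=\max_{t'}\phi_2(\mathsf d_{t'})$ does not decrease. For the corresponding coordinate $y_i$, the choice of $x$ gives $\varsigma\psi(y_i)=\min\{3,Q-|x^t_l|\}$. This is concave in $x_l^t$ and maximal at $u_{t,l}$, so it does not decrease either. Therefore $\varsigma F$ increases at rate at least $1$.

*Case 4: $\mathsf d<4$, and $\|x^t-u_t\|_\infty\le1$ for all $t\ge1$ with $c_t\le4$.* Choosing $t$ with $c_t=0$ shows that $\mathsf d\le1$. Thus $\phi_2(\mathsf d)=1$ on $\mathcal C$. Since $w$ misses key $P$, we have $c_P>4$, so $\mathsf B'$ is constant on $\mathcal C$. Hence $\partial_zF=\mathsf A'+\varsigma(\mathsf B'-\partial_zV)$ has constant sign and magnitude at least $10D-5D-4D\ge1$. ∎

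### C.2 The last key is hard to find

A *query* at $w$ returns a fresh $Y\in\{\pm1\}$ with mean $F(w)/(2\bar F)$. Two such variables with means $\mu,\mu'\in[-\frac12,\frac12]$ satisfy
$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.\tag{8}$$

**Lemma 4.** Suppose $K^m\ge100P^4$ and the keys are independent and uniform. Any adaptive strategy with $P^3$ queries hits key $P$ with probability at most $1/20$.

*Proof.* For $t\ge1$, let $T_t$ be the index of the first query that hits some key $j\ge t$, or $\infty$ if there is none. Put $T_0=1$, so that $T_0\le T_1\le\dots\le T_P$. Define
$$\mathcal E_t=\big\{T_t\le\min\{P^3,\,T_{t-1}+2P^2\}\big\}.$$

Fix $t\ge1$. Define $F^{(t)}$ like $F$, but restrict the minimum in $\mathsf d$ and the sum in $V$ to indices below $t$. It depends only on $u_1,\dots,u_{t-1}$, and $|F^{(t)}|\le\bar F$.

Suppose $w$ hits no key $j\ge t$. Then $\mathsf d_j\ge6$ for these $j$, so the restriction changes neither $\phi_2(\mathsf d)$ nor $\phi_5(\mathsf d)$. A deleted summand with index $j\ge t$ contributes only if $c_j<6$ and $\mathsf d_i<6$ for some $i<t$. By (5), this forces $j=t$ and $i=t-1$. Consequently,
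$$|F(w)-F^{(t)}(w)|\le D,$$
and the difference is zero if $t\ge2$ and $w$ also misses key $t-1$.

Compare the true experiment with one in which queries are answered using $F^{(t)}$. In both, stop at query number $\min\{T_t,T_{t-1}+2P^2,P^3\}$, before it is answered. The keys and this stopped record determine whether $\mathcal E_t$ occurs.

Given the keys and the past, answers before $T_{t-1}$ have the same law in both experiments. At most $2P^2$ further answers are recorded. By (8), each contributes divergence at most $(D/\bar F)^2\le10^{-8}P^{-2}$. By the chain rule and Pinsker's inequality, the two probabilities of $\mathcal E_t$ differ by at most $10^{-4}$.

In the second experiment, the queries of the unstopped strategy are independent of $u_t,\dots,u_P$. A fixed point hits a uniform key with probability at most $K^{-m}$. So $\mathcal E_t$ has probability at most $P^4K^{-m}\le0.01$ there, and at most $0.0101$ in the true experiment.

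If $T_P\le P^3$, fewer than $P/2$ of the gaps $T_t-T_{t-1}$ exceed $2P^2$. Then at least $P/2$ of the events $\mathcal E_t$ occur. By Markov's inequality, this has probability at most $0.0202$. ∎

### C.3 Part (a)

**The policy.** Put $d'=4m\le d$ and $\nu=G/\sqrt{d'}$. In every state, $\pi_\theta$ plays
$$a=\nu(\theta_1,\dots,\theta_{d'})+\zeta,$$
where $\zeta$ has independent standard logistic coordinates. The logistic log-density has derivative $-\tanh(\cdot/2)$. So the score has norm at most $\nu\sqrt{d'}=G$, and the Hessian has norm at most $\nu^2/2\le L$. Thus Assumption 2 holds.

**The MDP.** Let $n=\lfloor h/2\rfloor\ge h/4$ and $\beta=2\log(16d'\bar F)$. During the first $n$ steps, the reward is zero, and the state records the time and the sum of the actions so far. After action $a_{n-1}$, the process enters an absorbing state $Y\in\{\pm1\}$ with reward $R_0Y$ per step. The law of $Y$ is that of a query at
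$$w=\frac{a_0+\dots+a_{n-1}}{\beta\sqrt n}.$$
Only this transition depends on the keys. Any trajectory, however its actions are chosen, can therefore be simulated by one query.

Since $2n\le h$ and $\gamma^{1/(1-\gamma)}\ge1/4$, we have $W:=\sum_{j=n}^{H-1}\gamma^j\ge n/4\ge h/16$. Put $\bar\zeta=n^{-1/2}\sum_{j<n}\zeta_j$. Then
$$J(\theta)=\frac{R_0W}{2\bar F}\,\mathbb EF\Big(w_\theta+\frac{\bar\zeta}\beta\Big),\qquad w_\theta=\frac{\nu\sqrt n}\beta(\theta_1,\dots,\theta_{d'}).$$

**Steep points have large gradients.** The logistic moment generating function satisfies $\pi v/\sin(\pi v)\le e^{2v^2}$ for $|v|\le1/2$. Hence each coordinate of $\bar\zeta$ satisfies $\mathbb Ee^{\pm\bar\zeta_i/2}\le e^{1/2}$, and
$$p:=\Pr(\|\bar\zeta\|_\infty>\beta)\le4d'e^{-\beta/2}=\frac1{4\bar F}.$$
We may differentiate under the expectation because $F$ is Lipschitz and $\bar\zeta$ has a density. If $w_\theta$ is steep, the corresponding signed partial derivative of $F$ has expectation at least $1-p-p\bar F\ge1/2$. Therefore
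$$\|\nabla J(\theta)\|\ge\frac{R_0W\nu\sqrt n}{4\beta\bar F}\ge\frac\sigma{256\sqrt m\,\beta\bar F}.\tag{9}$$

**Parameters.** For a small universal constant $c_1>0$, take
$$m=\min\{\lfloor d/4\rfloor,\lceil\log X\rceil\},\qquad K=\lceil X^{4/m}\rceil,\qquad P=\Big\lfloor\frac{c_1X}{K\log^{7/2}X}\Big\rfloor.$$
For $X_0$ large, $m\ge6$, so $K\le2X^{2/3}$ and $P\ge2$. Also $K^m\ge X^4\ge100P^4$.

We have $\bar F=O(m^2KP)$, so $\beta=O(\log X)$ and $\sqrt m\,\beta\bar F=O(c_1X)$. Thus (9) exceeds $2\epsilon$ when $c_1$ is small enough. Since $\lfloor d/4\rfloor\ge d/5$, we also have $K=O(X^{20/d})$. For $c$ small enough,
$$P^3-1\ge cX^{3-60/d}/\log^{11}X\ge N.$$

Simulate the algorithm with at most $P^3-1$ queries, and make one more query at $w_{\hat\theta}$. By Lemmas 3 and 4, this point is steep with probability at least $19/20$. Hence, for some fixed choice of keys, $\mathbb E\|\nabla J(\hat\theta)\|\ge1.9\epsilon$. ∎

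### C.4 Part (b)

Use the same policy and MDP with $d'=1$ and $\beta=2$. Let the mean of $Y$ be either $\mu\cos w$ or $\mu\sin w$, where $\mu=1024/X\le1/2$. By symmetry of $\bar\zeta$, the two returns are
$$R_0W\mu\varphi\cos w_\theta\quad\text{and}\quad R_0W\mu\varphi\sin w_\theta,\qquad\varphi=\mathbb E\cos(\bar\zeta/2)\ge1-\frac{\pi^2}{24}>\frac12.$$
At every $\theta$, their gradient norms sum to at least $R_0W\mu\varphi G\sqrt n/2\ge\mu\sigma/128=8\epsilon$.

By (8), each trajectory contributes divergence at most $3\mu^2$. If $N\le1/(6\mu^2)$, the two output laws are within total variation distance $1/2$. The two expected gradient norms then sum to at least $4\epsilon$, so one exceeds $\epsilon$. ∎

Standard Gaussian noise satisfies the same symmetry, variance and moment generating function bounds. It also has $\mathbb E\|\nu\zeta\|^2=G^2$ and $\mathbb E\|\nu^2(\zeta\zeta^\top-I)u\|^2=\nu^4(d'+1)\le2G^4$ for unit $u$. This proves the Gaussian claim in Remark 5.

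## D Supplemental Lemmas

**Proof of Lemma 1.** Write $\pi_j=\pi_\theta(a_j|s_j)$ and $q_j=\nabla\log\pi_j$, with $S_{-1}=0$ and $A_{-1}=0$. Given the history up to $s_j$, both $q_j$ and $\nabla^2\pi_j/\pi_j$ have mean zero. Thus $\mathbb E\|S_j\|^2\le(j+1)G^2$. For a unit vector $u$,
$$(A_j-A_{j-1})u=\big[S_{j-1}\langle q_j,u\rangle+q_j\langle S_{j-1},u\rangle\big]+\frac{\nabla^2\pi_j\,u}{\pi_j}.$$
The two terms are martingale differences with second moments at most $4jG^4$ and $M^2$. Hence
$$(\mathbb E\|A_ju\|^2)^{1/2}\le2G^2(j+1)+M\sqrt{j+1}.$$

For $p\in\{0,\frac12,1\}$, we have $\sum_{j<H}\gamma^j(j+1)^p\le h^{1+p}$. The cases $p=0,1$ are direct, and Cauchy–Schwarz gives $p=\frac12$. By Minkowski's inequality, the $L^2$ norms of $g$ and $Bu$ are at most $\sigma$ and $R_0(2G^2h^2+Mh^{3/2})=\ell$. The case $p=0$ bounds $J$, and unbiasedness gives the bounds on its derivatives. ∎

**Proof of Lemma 2.** Fix $\theta'\in\mathcal N$. Each one-step log-likelihood ratio lies in $[-G\rho,G\rho]$ and has nonpositive conditional mean under $\pi_\theta$. Applying Hoeffding's lemma at each step gives, for $p>0$,
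$$\mathbb E_\theta\,\omega_j^p\le\exp\Big(\frac{p^2(j+1)}{32h}\Big).$$

Under $\pi_{\theta'}$, the sequence $S_j'=S_j(\theta')$ is a martingale with increments of norm at most $G$. Expanding the fourth power gives
$$\mathbb E_{\theta'}\|S'_j\|^4-\mathbb E_{\theta'}\|S'_{j-1}\|^4\le(6j+4\sqrt j+1)G^4\le(8j+3)G^4.$$
Thus $\mathbb E_{\theta'}\|S'_j\|^4\le4(j+1)^2G^4$. By Cauchy–Schwarz,
$$\mathbb E_\theta\big[\omega_j^2\|S'_j\|^2\big]\le\big(\mathbb E_\theta\,\omega_j^3\big)^{1/2}\big(\mathbb E_{\theta'}\|S'_j\|^4\big)^{1/2}\le2G^2(j+1)e^{(j+1)/(4h)}.$$

For $p\in\{0,\frac12\}$,
$$\sum_{j<H}\gamma^j(j+1)^pe^{(j+1)/(8h)}=O(h^{1+p}).$$
This is immediate if $h=H$, and otherwise follows from $\gamma\le e^{-1/h}$. By Minkowski's inequality, the two estimators in (1) have $L^2$ norms $O(\Delta)$ and $O(\sigma)$.

We now use the following result of Minsker (2015). Let a Euclidean random vector have second moment at most $v^2$, and let $\lambda',\delta'\in(0,1]$. From $O(\lambda'^{-2}\log(2/\delta'))$ independent copies, the geometric median of $O(\log(2/\delta'))$ block means is within $\lambda'v$ of the mean with probability at least $1-\delta'$.

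Apply this to both estimators at every point of $\mathcal N$, with $\lambda'$ a small constant multiple of $\lambda$ and $\delta'=\delta/(2|\mathcal N|)$. A union bound completes the proof. ∎
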